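# On Nonlinear Solvability of Swirl Multicast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Swirl network and its generalization $\mathcal N_{\omega,\mathbf d}$ are multicast networks whose linear solvability depends on the arithmetic of the alphabet size. Sun, Yang, Long, Yin and Li showed that, for large source dimension $\omega$, the Swirl network has a binary vector linear solution of dimension 4 but none of dimension 3 or 5. This paper asks what changes when arbitrary codes are allowed. For $\omega\ge(n-1)^2+2$, we reduce solvability over $n$ symbols to a condition on one permutation group. In this range the Swirl network has no solution at all if $n\in\{2,3,4,8,32,128\}$ or $n$ is twice a prime, while every other prime power admits a vector linear solution. On the other hand, nonlinear codes succeed on infinitely many alphabets where all linear codes fail. For a set of integers $Q$ of density one, every Swirl network is solvable over $Q^L$ symbols for every $L\ge2$. No such solution is linear if $Q\equiv2\pmod4$, $L\in\{2,3,5,7\}$ and $\omega$ is large. Moreover, for each $d$ and all sufficiently large $L$, every $\mathcal N_{\omega,\mathbf d}$ with entries of $\mathbf d$ at most $d$ is solvable over $4\cdot3^L$ symbols, where linear codes fail already on the Swirl network with $\omega\ge11$.

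**Index Terms**—Nonlinear network coding, vector network coding, multicast networks, alphabet size, permutation groups.

## I. Introduction

In linear network coding (LNC) [1], an edge carries an element of a finite field, and nodes forward linear functions of what they receive. Vector LNC [2] replaces the field element by a vector. A multicast network with enough flow to each receiver is linearly solvable over all large fields. Over smaller alphabets, solvability can depend on the arithmetic of the alphabet size.

A basic example is the *Swirl network* [3]. It belongs to a class $\mathcal N_{\omega,\mathbf d}$ whose scalar linear solvability was determined in [4]. It is solvable over GF(5) for every source dimension $\omega$, but has no scalar linear solution over GF($q$) when $q-1$ is prime and $\omega\ge q-2$.

Sun, Yang, Long, Yin and Li [5] studied vector LNC on this class. They observed that a direct sum repairs the scalar failure at alphabet size $2^{13}$. With the aid of computer search, they also showed that for large $\omega$ binary vector LNC fails in dimensions $1,2,3$ and $5$, although it succeeds in dimension 4.

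Later work [6], [7] obtained much larger gaps between scalar and vector LNC on other networks, again for linear codes. It is known that nonlinear codes can outperform scalar linear ones in multicast, and that they too can fail on a larger alphabet [8], [9]. To our knowledge, however, nothing was known about nonlinear codes for $\mathcal N_{\omega,\mathbf d}$ beyond the need for orthogonal Latin squares. This leaves a natural question:

- When linear codes fail on Swirl networks of large source dimension, is the obstacle linearity or the alphabet size itself?

We show that both cases occur. Put
$$\mathcal B=\{2,3,4,8,32,128\},\qquad \omega_0(n)=(n-1)^2+2 .$$

In the first part of the paper, we construct nonlinear solutions that work for all source dimensions over the same alphabet.

- For a set of base alphabet sizes $Q$ of density one, every Swirl network has a solution of every block length $L\ge2$ (Theorem 6). For $Q\equiv 2\pmod 4$ and large $\omega$, linear codes fail at block lengths $2,3,5$ and $7$. For almost all such bases, these failures are therefore caused by linearity.
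- Fix $d$, a prime $\ell$, and an integer $u$ prime to $\ell$ in which no prime occurs exactly once. For all large $L$, every $\mathcal N_{\omega,\mathbf d}$ with entries of $\mathbf d$ at most $d$ is solvable over $u\ell^L$ symbols (Theorem 7). Linear codes need $d$ to be smaller than every maximal prime-power divisor of $u$.

In the second part, we prove lower bounds for arbitrary codes.

- If $n\in\mathcal B$ or $n$ is twice a prime, the Swirl network with $\omega\ge\omega_0(n)$ has no solution over $n$ symbols (Theorem 12).
- Every prime power outside $\mathcal B$ admits a vector linear solution for all $\omega$. Hence all Swirl networks are solvable with binary blocks of length $L$ if and only if $L\notin\{1,2,3,5,7\}$ (Corollary 13).

Thus the failures found in [5] cannot be repaired by any code when $\omega$ is large. Our proofs use no new computer search, but they do use the published lists of primitive groups of degrees 8, 16, 32 and 128.

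Section III of [5] also asserts that a direct sum of scalar codes can be a solution when no summand is. This is not possible, because the transfer matrices of a direct sum are block diagonal. In the proofs of Proposition 9 and Theorem 10 there, the matrices $\mathbf B_{jk}$ and $\mathbf B_{jk'}$ have a singular difference. We do not use those two statements. Our construction shows that an unsolvable alphabet size can nevertheless be a coprime factor of a solvable one, provided the factors are coupled nonlinearly.

Section II gives the model and the group-theoretic characterization. Section III contains the constructions and Section IV the lower bounds. Section V summarizes the results and states what remains open.

## II. Preliminaries

### A. Mathematical Model for General Codes

Let $A$ be an alphabet of size $n\ge2$. The source holds a message in $A^\omega$. A *code* assigns to each edge leaving the source a function of the message. To every other edge it assigns a function of the symbols entering the tail of that edge. All these functions take values in $A$. The code is a *solution* if the symbols entering each receiver determine the message.

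We call a code *linear* if $A$ is an abelian group and all edge functions are homomorphisms. This covers scalar LNC, vector LNC, and linear codes over rings and modules.

### B. A Special Class of Multicast Networks

Let $\omega\ge3$ and $\mathbf d=(d_1,\dots,d_\omega)$, with all $d_j\ge2$. Indices are read modulo $\omega$. In $\mathcal N_{\omega,\mathbf d}$, the source has one edge to each of $u_1,\dots,u_\omega$. Node $v_j$ has one edge from $u_j$ and one from $u_{j+1}$, and it feeds $d_j$ grey nodes of its own. A receiver is attached to each set of $\omega$ grey nodes that can be reached from the source by $\omega$ edge-disjoint paths. The Swirl network is the case $\mathbf d=(2,\dots,2)$.

A *Latin set* on $A$ is a set $S$ of permutations such that, for all $\alpha,\beta\in A$, exactly one member of $S$ sends $\alpha$ to $\beta$. Two Latin sets are *orthogonal* if each member of one agrees with each member of the other at exactly one point.

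The level sets of a Latin square $f:A^2\to A$ are the graphs of the members of a Latin set. Under this correspondence, orthogonality has its usual meaning. In particular, there are at most $n-1$ mutually orthogonal Latin sets.

The next lemma is the nonlinear counterpart of [5, Lemma 8]. It is proved in Appendix A.

**Lemma 1.** *The network $\mathcal N_{\omega,\mathbf d}$ is solvable over $A$ if and only if there are sets $X_1,\dots,X_\omega$, where $X_j$ is a union of $d_j$ mutually orthogonal Latin sets, such that*
$$\sigma_\omega\cdots\sigma_1\ \text{ has exactly one fixed point whenever }\sigma_j\in X_j\text{ for all }j. \tag{1}$$

### C. A Characterization by Permutation Groups

Call $n$ *$d$-admissible* if there are a permutation group $G$ on $n$ points and a permutation $c$ of those points such that

1. $G$ contains $d$ mutually orthogonal Latin sets, and
2. $c$ agrees with every element of $G$ at exactly one point.

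Such a group is transitive. The second condition says that its covering radius is $n-1$, the largest possible for a transitive group. Groups attaining this bound were studied by Cameron and Wanless [10].

**Theorem 2.** *Let $d\ge2$.*

*(a) If $n$ is $d$-admissible, then every $\mathcal N_{\omega,\mathbf d}$ with all $d_j\le d$ is solvable over $n$ symbols.*

*(b) If some $\mathcal N_{\omega,\mathbf d}$ with all $d_j\ge d$ and $\omega\ge\omega_0(n)$ is solvable over $n$ symbols, then $n$ is $d$-admissible.*

*Proof:* (a) Let $S_1,\dots,S_d\subseteq G$ be the Latin sets. Use $S_1,\dots,S_{d_j}$ for $j<\omega$, and use $c^{-1}S_1,\dots,c^{-1}S_{d_\omega}$ for $j=\omega$. Each product in (1) has the form $c^{-1}g$ with $g\in G$, so it has one fixed point.

(b) Take $X_1,\dots,X_\omega$ from Lemma 1. Replacing each $X_j$ by $\theta_{j+1}X_j\theta_j^{-1}$, where the $\theta_j$ are permutations and $\theta_{\omega+1}=\theta_1$, preserves the conditions. We may therefore assume that $X_1,\dots,X_{\omega-1}$ contain the identity.

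Identify permutations with their real permutation matrices. Let $W_0$ be the span of the identity, and let $W_j$ be the span of $X_j\cdots X_1$. Then
$$W_0\subseteq W_1\subseteq\dots\subseteq W_{\omega-1}.$$
The span of all permutation matrices has dimension $(n-1)^2+1$. Hence $W_j=W_{j-1}$ for some $1\le j\le\omega-1$. The group $G=\langle X_j\rangle$ then maps $W_{j-1}$ into itself. Since $W_{j-1}$ contains the identity, $G\subseteq W_{\omega-1}$.

Fix $\sigma\in X_\omega$. By (1), the linear functional
$$M\longmapsto \operatorname{tr}(\sigma M)-\frac1n\sum_{\alpha,\beta}M_{\alpha\beta}$$
vanishes on $W_{\omega-1}$. Thus $\sigma g$ has one fixed point for every $g\in G$. Take $c=\sigma^{-1}$. ∎

**Proposition 3.**

*(a) A product of $d$-admissible numbers is $d$-admissible.*

*(b) If $q$ is a prime power and $q-1$ has a proper divisor that is at least $d$, then $q$ is $d$-admissible, and the resulting solutions are scalar linear.*

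*(c) A linear solution over $n$ symbols yields a solution over $p^t$ symbols for every maximal prime-power divisor $p^t$ of $n$.*

*Proof:* For (a), take direct products of the groups, the Latin sets and the permutations $c$.

Part (b) is the subgroup construction of [3], [4]. Take a proper subgroup $H$ of $\mathrm{GF}(q)^\times$ of order at least $d$. Let $G$ consist of the maps $x\mapsto hx+b$ with $h\in H$. Each value of $h$ gives a Latin set, and these sets are mutually orthogonal. Take $c(x)=\xi x$ with $\xi\in\mathrm{GF}(q)^\times\setminus H$.

For (c), restrict all edge functions to the Sylow $p$-subgroup of $A$. Homomorphisms preserve it, and the map from messages to a receiver's inputs remains injective. ∎

## III. Alphabets with Nonlinear Coding Superior to Linear Coding

By Proposition 3(c), a linear code cannot overcome a single bad prime-power factor of the alphabet size. This section shows that a nonlinear code can.

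The plan comes from design theory. We first solve the relevant linear equations in integers, allowing negative multiplicities, as for signed designs [11]. We then remove the multiplicities by enlarging the alphabet, in the spirit of Wilson's block spreading [12]. The enlargement used here is a feedback shift register.

### A. A General Construction Method

Let $G_0$ be a transitive group on $\Omega_0$. A *selector* is a set $R\subseteq\Omega_0\times\Omega_0$ that meets the graph of each $g\in G_0$ exactly once. Averaging over $G_0$ shows that $|R|=|\Omega_0|$.

A family of $m$ selectors, with repetitions allowed, is *balanced* if its multiset union is an $m$-regular bipartite multigraph on two copies of $\Omega_0$.

**Algorithm 1.** The input consists of a finite commutative ring $F$ with identity, an integer $e\ge2$, and a balanced family $(R_\gamma)_{\gamma\in F}$.

- By König's theorem, split the multiset union into $|F|$ perfect matchings. Regard them as permutations $\pi_z$ of $\Omega_0$, indexed by $z\in F$.
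- Let $\kappa(\alpha,z)\in F$ be the index of the selector from which the edge $(\alpha,\pi_z\alpha)$ of the matching $\pi_z$ was taken.
- Output the following map on $\Omega_0\times F^e$:
$$c(\alpha;y_1,\dots,y_e)=\bigl(\pi_{y_2}\alpha;\ y_2,\dots,y_e,\ y_1+\kappa(\alpha,y_2)\bigr). \tag{2}$$

**Theorem 4.** *Let $H$ be a group of units of $F$ with $h^e=1$ for all $h\in H$. The map (2) is a permutation, and it agrees at exactly one point with every element of the group*
$$G=\{(\alpha;y)\mapsto(g\alpha;hy+b):\ g\in G_0,\ h\in H,\ b\in F^e\}.$$
*If $G_0$ contains $d$ mutually orthogonal Latin sets and $H$ contains $d$ elements whose pairwise differences are units, then $|\Omega_0||F|^e$ is $d$-admissible.*

*Proof:* From the right side of (2) we read off $y_2,\dots,y_e$, then recover $\alpha$, and then $y_1$. Thus $c$ is a permutation.

Agreement with $(g,h,b)$ means that $\pi_{y_2}\alpha=g\alpha$ and
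$$y_{i+1}=hy_i+b_i\quad(1\le i<e),\qquad y_1+\kappa(\alpha,y_2)=hy_e+b_e .$$
The first $e-1$ register equations give
$$hy_e+b_e=h^ey_1+\gamma=y_1+\gamma,\qquad\text{where }\gamma=\sum_{i=1}^e h^{e-i}b_i .$$
The last equation therefore becomes $\kappa(\alpha,y_2)=\gamma$.

The pairs $(\alpha,z)$ with $\kappa(\alpha,z)=\gamma$ correspond bijectively to the edges $(\alpha,\pi_z\alpha)$ of $R_\gamma$. Exactly one of these edges lies on the graph of $g$. This determines $\alpha$ and $y_2$. Since $h$ is a unit, the first $e-1$ equations then determine all of $y$.

Finally, let $S_i\subseteq G_0$ and $h_i\in H$, for $1\le i\le d$, be as in the statement. The sets $S_i\times\{y\mapsto h_iy+b:b\in F^e\}$ are mutually orthogonal Latin sets in $G$. ∎

### B. Construction of Balanced Families

Let $K=\{0,\dots,k-1\}$. We apply Algorithm 1 to $G_0=\mathrm{Sym}(K)^t$, acting coordinatewise on $\Omega_0=K^t$. If there are $d$ mutually orthogonal Latin squares of order $k$, then this group contains $d$ mutually orthogonal Latin sets.

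We need a balanced family whose size can be prime to $k$. For $t=1$ there is none: every selector is a row or a column of $K\times K$, and balance forces $k\mid m$. A second coordinate removes this obstruction.

**Lemma 5.** *For $k\ge2$ and $t\ge2$ there is $m_0(k,t)$ such that $\mathrm{Sym}(K)^t$ has a balanced family of $m$ selectors for every $m\ge m_0(k,t)$.*

*Proof:* For a selector $R$, let $\mu(R)\in\mathbb Z^{\Omega_0}\oplus\mathbb Z^{\Omega_0}$ list its left degrees and its right degrees. Let $\Lambda$ be the lattice generated by all differences $\mu(R)-\mu(R')$. Identify $\mathbb Z^{\Omega_0}$ with $(\mathbb Z^K)^{\otimes t}$. Write $\mathbf e_a$ for unit vectors and $\mathbf 1$ for all-one vectors, and put
$$\mathbf w=k\mathbf e_0-\mathbf 1\in\mathbb Z^K .$$

Single out one coordinate, and write points as $(\alpha,a)\in K^{t-1}\times K$. Fix $\alpha$. For each $\beta\in K^{t-1}$, choose a row or a column $U_\beta$ of $K\times K$. Then
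$$\{((\alpha,a),(\beta,b)):\ \beta\in K^{t-1},\ (a,b)\in U_\beta\}$$
is a selector. Indeed, an element of $G_0$ first determines $\beta$, and its remaining coordinate meets $U_\beta$ once.

If $U_\beta=\{a\}\times K$, its contribution to $\mu$ is $(\mathbf e_\alpha\otimes k\mathbf e_a,\ \mathbf e_\beta\otimes\mathbf 1)$. If $U_\beta=K\times\{0\}$, its contribution is $(\mathbf e_\alpha\otimes\mathbf 1,\ \mathbf e_\beta\otimes k\mathbf e_0)$. Changing a single $U_\beta$ therefore shows that $\Lambda$ contains
$$(\mathbf e_\alpha\otimes k(\mathbf e_0-\mathbf e_a),\ 0)\qquad\text{and}\qquad(\mathbf e_\alpha\otimes\mathbf w,\ -\mathbf e_\beta\otimes\mathbf w)$$
for all $\alpha,\beta,a$.

Summing the first vectors over $a$ gives $(k\mathbf e_\alpha\otimes\mathbf w,0)$. Subtracting two of the second vectors gives $((\mathbf e_\alpha-\mathbf e_{\alpha'})\otimes\mathbf w,0)$. Consequently,
$$(\mathbf v\otimes\mathbf w,0)\in\Lambda\quad\text{whenever the entries of the integer vector }\mathbf v\text{ sum to a multiple of }k. \tag{3}$$
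This holds with $\mathbf w$ in any of the $t$ positions.

The selector $R_0=\{(0,\dots,0)\}\times\Omega_0$ has $\mu(R_0)=((k\mathbf e_0)^{\otimes t},\mathbf 1)$. Moreover,
$$(k\mathbf e_0)^{\otimes t}-\mathbf 1^{\otimes t}=\sum_{i=1}^t(k\mathbf e_0)^{\otimes(i-1)}\otimes\mathbf w\otimes\mathbf 1^{\otimes(t-i)} .$$
In each summand, the tensor product of the factors other than $\mathbf w$ has entry sum $k^{t-1}$. This is a multiple of $k$ because $t\ge2$. By (3), $\mu(R_0)-(\mathbf 1,\mathbf 1)\in\Lambda$. Hence there are integers $\nu_R$ with
$$\sum_R\nu_R=1,\qquad\sum_R\nu_R\,\mu(R)=(\mathbf 1,\mathbf 1).$$

Let $M$ be the number of selectors. The set of all selectors is invariant under $G_0\times G_0$, so $\sum_R\mu(R)=M(\mathbf 1,\mathbf 1)$. Write $m=jM+i$ with $0\le i<M$, and take each $R$ with multiplicity $j+i\nu_R$. For large $m$ these multiplicities are nonnegative. They give a balanced family of size $m$. ∎

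### C. Construction of Infinitely Many Instances

We use two classical results. There are two orthogonal Latin squares of every order $k\ge3$ except 6 [13]. For each $d$, there are $d$ mutually orthogonal Latin squares of every sufficiently large order [14].

**Theorem 6.** *There is a set $\mathcal D$ of positive integers, of natural density one, such that every Swirl network is solvable over $Q^L$ symbols for all $Q\in\mathcal D$ and $L\ge2$. It contains $10m$ for all sufficiently large $m$ prime to $6$.*

*Proof:* Let $\mathcal D$ consist of the numbers $Q=km$ such that

- $k\ge3$ and $k\ne6$;
- $\gcd(m,6)=1$;
- $m\ge\max\{2,m_0(k,2),m_0(k,3)\}$.

Apply Theorem 4 and Lemma 5 with $F=\mathbb Z/m\mathbb Z$, $H=\{1,-1\}$ and $e=2$. They show that $k^2m^2$ and $k^3m^2$ are 2-admissible.

Every prime factor of $m$ is at least 5, so $m$ is 2-admissible by Proposition 3. Hence $Q^2$ and $Q^3$ are 2-admissible, and so is $Q^L$ for every $L\ge2$. Theorem 2(a) gives the solutions.

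For the density, fix $B$. Consider the integers $Q$ that have a prime factor $p\in[5,B]$ and whose largest divisor of the form $2^a3^b$ is at most $B$. The density of this set tends to one as $B\to\infty$, because $\prod_p(1-1/p)=0$.

For such a $Q$, take $k=2^a3^bp\le B^2$ and $m=Q/k$. Only finitely many values of $k$ occur, so all but finitely many of these $Q$ lie in $\mathcal D$. ∎

**Theorem 7.** *Let $d\ge2$ and let $\ell$ be a prime. Let $u$ be prime to $\ell$, and suppose that $p^2\mid u$ for every prime $p\mid u$. For all sufficiently large $L$, depending only on $d,\ell,u$, every $\mathcal N_{\omega,\mathbf d}$ with all $d_j\le d$ is solvable over $u\ell^L$ symbols.*

*Proof:* Let $p^t$ be a maximal prime-power divisor of $u$, so that $t\ge2$. Choose $k=p\ell^a$ large enough for $d$ mutually orthogonal Latin squares of order $k$ to exist. Choose a power $q$ of $\ell$ with $q\ge\max\{d+1,m_0(k,t)\}$.

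Apply Theorem 4 with $F=\mathrm{GF}(q)$, $H=F^\times$ and $e=q-1$. It shows that $k^tq^{q-1}$ is $d$-admissible. This number is $p^t$ times a power of $\ell$. Multiplying over $p$, we find that $u\ell^{L_0}$ is $d$-admissible for some $L_0$.

For large $i$, both $\ell^{2^i}$ and $\ell^{3^i}$ are $d$-admissible by Proposition 3(b), using the divisors $\ell^{2^{i-1}}-1$ and $\ell^{3^{i-1}}-1$. Every sufficiently large integer is a nonnegative integer combination of $2^i$ and $3^i$. Proposition 3(a) and Theorem 2(a) complete the proof. ∎

**Remark.** By Lemma 1 and Proposition 3(c), a linear solution over $u\ell^L$ symbols requires $d_j<p^t$ for all $j$ and every maximal prime-power divisor $p^t$ of $u$. Theorem 7 has no such restriction. The next section shows that, for large $\omega$, linear codes fail even with all $d_j=2$ when $p^t\in\{4,8,32,128\}$.

## IV. Alphabets over Which No Code Is a Solution

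Throughout this section and Appendices B and C, the pair $(G,c)$ witnesses that $n$ is 2-admissible, on a set $\Omega$. No element of $G$ agrees with $c$ twice. Hence, as in the setting of [10],
$$(\alpha,\beta)\ \text{ and }\ (c\alpha,c\beta)\ \text{ lie in different }G\text{-orbits whenever }\alpha\ne\beta. \tag{4}$$

Recall that the *rank* of $G$ is its number of orbits on $\Omega\times\Omega$. By (4), the rank is at least 3. If it equals 3, then $c$ exchanges the two off-diagonal orbits. They then have equal size, which forces $n$ to be odd. Thus
$$\operatorname{rank}G\ge3,\qquad\text{and}\qquad\operatorname{rank}G\ge4\ \text{ if }n\text{ is even}. \tag{5}$$

The main difficulty is that $G$ may be imprimitive and $c$ need not preserve its blocks. We count singletons and $\Omega$ itself as blocks. A *section* of $G$ is the group induced by the stabilizer of a block on the blocks of a finer block system contained in it.

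Call a random permutation of an $m$-set *flat* if it sends each point to each point with probability $1/m$. Say that a group has *property* (O) if it contains two independent flat random elements $\sigma,\tau$ that always agree at exactly one point. The group $G$ has this property: choose $\sigma$ and $\tau$ uniformly from two orthogonal Latin sets.

**Lemma 8.** *If $\sigma,\tau$ witness* (O)*, so do their images on any block system. Every section of $G$ has property* (O)*. No section of degree greater than one is regular, and in particular none has degree two.*

*Proof:* The images of $\sigma,\tau$ on a block system are independent and flat. The expected number of blocks on which they agree is therefore one. They always agree on at least one block, so they always agree on exactly one.

For a block $\Delta$, condition on $\sigma\Delta=\Delta$ and $\tau\Delta=\Delta$. The two elements remain independent and are flat on $\Delta$. Their point of agreement lies in the unique block on which they agree, which is $\Delta$.

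These two steps give (O) for every section. Finally, $\sigma^{-1}\tau$ has exactly one fixed point. This is impossible in a regular group of degree greater than one. ∎

We will twice use the following observation. If two equivalence relations together relate all pairs of a set, then one of them has a single class. Indeed, if the first has at least two classes, then the second relates all points lying in different classes of the first, and hence all points.

For $k\ge2$, say that $G$ has a *$(k,s)$-structure* if it has nested block systems with block sizes $ks$ and $s$ such that the ordered pairs lying in one large block, but in different small blocks, form a single $G$-orbit.

**Lemma 9.** *If $G$ has a $(k,s)$-structure, then $k^2s\le n$.*

*Proof:* There are $n/(ks)$ large blocks. Hence $c$ sends at least $(ks)^2/n$ points of a given large block into a single large block. By (4), any two of these points share a small block, or their images do. By the observation above, there are at most $s$ such points. ∎

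The next two lemmas are proved in Appendices B and C.

**Lemma 10.** *If $n\in\{8,32,128\}$, then $G$ has a $(k,s)$-structure for some $k\in\{8,32,128\}$.*

**Lemma 11.** *If $n=128$, then $G$ has no $(8,1)$-structure.*

**Theorem 12.** *Let $n\in\mathcal B$, or let $n$ be twice a prime. For $\omega\ge(n-1)^2+2$, no network $\mathcal N_{\omega,\mathbf d}$ has a solution over $n$ symbols. In particular, the Swirl network has none.*

*Proof:* By Theorem 2(b), it suffices to rule out the pair $(G,c)$.

For $n=2$, use Lemma 8. For $n=3$, the group is not regular, so it is doubly transitive, contrary to (5).

Let $n=2p$ with $p$ prime, including $n=4$. By Lemma 8, $G$ is primitive. A primitive group of degree $2p$ has rank at most 3, by Wielandt's theorem [15, §31]. This contradicts (5).

For $n\in\{8,32,128\}$, Lemmas 9 and 10 force $n=128$, $k=8$ and $s\le2$. Lemma 8 excludes $s=2$, and Lemma 11 excludes $s=1$. ∎

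**Corollary 13.**

*(a) For a prime power $n$, all Swirl networks are solvable over $n$ symbols if and only if $n\notin\mathcal B$. In that case vector linear codes suffice.*

*(b) For $\omega\ge\omega_0(128)=16131$, the Swirl network has a linear solution over some alphabet of size $n$ if and only if no maximal prime-power divisor of $n$ lies in $\mathcal B$.*

*Proof:* Proposition 3(b) gives scalar solutions over every odd prime power $q\ge5$. It also gives them over $2^4,2^6,2^9$ and $2^{11}$, since $15$, $63$, $511$ and $2047$ are composite. Every positive integer outside $\{1,2,3,5,7\}$ is a sum of numbers from $\{4,6,9,11\}$. Direct sums, as in [5, Proposition 5], now give both existence statements.

The converses follow from Theorem 12 and Proposition 3(c). ∎

In particular, the solutions in Theorem 6 are necessarily nonlinear when $Q\equiv2\pmod4$, $L\in\{2,3,5,7\}$ and $\omega\ge\omega_0(2^L)$. Likewise, the Swirl network with $\omega\ge\omega_0(4)=11$ has no linear solution over $4\cdot3^L$ symbols, for any $L$.

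For two classes of prime powers, we can also settle every constant tuple $\mathbf d$.

**Proposition 14.** *Let $q$ be an odd prime power or a power of $4$. Let $\mathbf d=(d,\dots,d)$ and $\omega\ge\omega_0(q)$. If $\mathcal N_{\omega,\mathbf d}$ is solvable over $q$ symbols, then it has a scalar linear solution over* GF($q$).

*Proof:* Let $(G,c)$ witness $d$-admissibility, and fix a point $\alpha$. Each of the $d$ Latin sets has a member fixing $\alpha$. By orthogonality, these members send any $\beta\ne\alpha$ to $d$ distinct points. Thus every orbit of $G_\alpha$ other than $\{\alpha\}$ has size at least $d$.

By (5), $d\le(q-1)/2$ when $q$ is odd, and $d\le(q-1)/3$ when $q$ is a power of 4. In each case the bound is a proper divisor of $q-1$, so Proposition 3(b) applies. ∎

## V. Summary

Solvability of $\mathcal N_{\omega,(d,\dots,d)}$ for all source dimensions is equivalent to the existence of one permutation group with $d$ mutually orthogonal Latin sets and covering radius $n-1$. Table I collects the consequences for the Swirl network.

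**Table I.** Solvability of the Swirl network for all source dimensions

| Alphabet size $n$ | Linear codes | Arbitrary codes |
|---|---|---|
| A prime power outside $\mathcal B$ | yes | yes |
| A member of $\mathcal B$, or twice a prime | no | no |
| $Q^L$ with $Q\in\mathcal D$, $Q\equiv2\pmod4$, $L\in\{2,3,5,7\}$ | no | yes |
| $4\cdot3^L$ with $L$ sufficiently large | no | yes |

The classification is complete for prime-power alphabets, and for linear codes over all alphabets. It is not complete for arbitrary codes over all alphabets. In particular, we do not know whether any 2-admissible number is divisible exactly once by 2 or by 3. The thresholds $m_0$ and $\omega_0$ have not been optimized. For $n\in\{8,32,128\}$, scalar solutions exist up to $\omega=n-3$ [3], so the least unsolvable source dimension lies between $n-2$ and $(n-1)^2+2$.

## Appendix

### A. Proof of Lemma 1

In a solution, the symbols $x_1,\dots,x_\omega$ sent to $u_1,\dots,u_\omega$ are a bijective function of the message. The $i$th grey node below $v_j$ receives some function $f_{ji}(x_j,x_{j+1})$.

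Thus the network is solvable exactly when the $f_{ji}$ can be chosen so that, for every set $E$ of grey nodes feeding a receiver, the map
$$\Phi_E:\ x\longmapsto\bigl(f_{ji}(x_j,x_{j+1})\bigr)_{(j,i)\in E}$$
is a bijection of $A^\omega$. For sufficiency, the nodes other than the $v_j$ simply forward their symbols.

Let $t_j$ count the nodes of $E$ below $v_j$. The flow condition says that $E$ can be matched with the indices $1,\dots,\omega$ so that a node below $v_j$ gets $j$ or $j+1$. There are two possibilities.

- All $t_j$ equal one.
- Deleting the edges $\{j,j+1\}$ with $t_j=0$ cuts the $\omega$-cycle into paths. Each path has exactly one edge with $t_j=2$, and its other edges have $t_j=1$.

*Necessity.* Take $t_j=2$, $t_{j-1}=0$, and all other values equal to one. The variable $x_{j-1}$ then occurs only in the chosen function $f_{j-2,i}$. That function must be injective in its second argument. Taking $t_{j+1}=0$ instead gives injectivity of $f_{j+2,i}$ in its first argument. As $j$ and $i$ are arbitrary, all $f_{ji}$ are Latin squares.

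Surjectivity of the same maps $\Phi_E$ shows that $(f_{ji},f_{ji'})$ maps onto $A^2$ for $i\ne i'$. Hence the squares below $v_j$ are mutually orthogonal.

Let $X_j$ be the union of their Latin sets. Prescribing the value of $f_{ji}$ amounts to imposing $x_{j+1}=\sigma_jx_j$ for a member $\sigma_j$ of its Latin set. Bijectivity of the maps $\Phi_E$ with all $t_j=1$ is therefore equivalent to (1).

*Sufficiency.* Use the Latin squares corresponding to the given Latin sets. Condition (1) handles the first possibility. In the second, orthogonality recovers the two variables on the doubled edge of each path. The Latin property then recovers the remaining variables along that path. ∎

### B. Proof of Lemma 10

We use the following facts from the classification of primitive groups of small degree [16].

**(P1)** The primitive groups of degree $k=2^L\in\{8,32,128\}$ are
$$\mathrm{AGL}(1,k),\ \ \mathrm{A\Gamma L}(1,k),\ \ \mathrm{AGL}(L,2),\ \ \mathrm{PSL}(2,k-1),\ \ \mathrm{PGL}(2,k-1),\ \ A_k,\ \ S_k .$$
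All are doubly transitive.

**(P2)** A primitive group of degree 16 is $A_{16}$, $S_{16}$, or has a regular normal subgroup. Its rank is at most 4. It is doubly transitive if 7 divides its order.

For $k$ as in (P1), the number $r=k-1$ is prime. Let $\bar H$ be a point stabilizer, and let $\bar K$ be generated by its elements of $r$-power order. The list shows that either $\bar H$ acts on the other $r$ points as a subgroup of $\mathrm{AGL}(1,r)$, or $|\bar H:\bar K|\le2$. A fixed-point-free element of $\mathrm{AGL}(1,r)$ is a translation. In both cases, therefore,
$$\bar H/\bar K\text{ is cyclic, and }\bar z^2\in\bar K\text{ for every }\bar z\in\bar H\text{ with no further fixed point}. \tag{6}$$

By Lemma 8, a section of degree 4 is primitive, hence doubly transitive. An imprimitive section of degree 16 lies in $S_4\wr S_4$. Together with (P2), this gives
$$\text{a section of degree 16 whose order is divisible by 7 is doubly transitive}. \tag{7}$$

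Now take a maximal chain of blocks. Its consecutive sections are primitive, and their degrees are powers of two that are at least 4. Since $\log_2n$ is odd, one of these degrees is some $k\in\{8,32,128\}$.

Thus there is a block on which its stabilizer induces a group $X$ that permutes $k$ smaller blocks $\Delta_1,\dots,\Delta_k$ doubly transitively. Their common size is 1, 4 or 16. If it is 1, we have a $(k,1)$-structure. Assume otherwise, and put $r=k-1$.

Let $X_i$ be the stabilizer of $\Delta_i$ in $X$. The group it induces on $\Delta_i$ has order prime to $r$. This is clear for $|\Delta_i|=4$. For $|\Delta_i|=16$ we have $r=7$, and a failure would give a $(16,1)$-structure by (7), contrary to Lemma 9.

Let $K_i$ be generated by the elements of $r$-power order in $X_i$. Then $K_i$ is normal in $X_i$, fixes $\Delta_i$ pointwise, and is transitive on the other $r$ blocks. Let $N$ be the kernel of the action of $X$ on $\{\Delta_1,\dots,\Delta_k\}$.

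*Step 1: a finer block system.* For $i\ne j$, the orbits of $K_i$ cut $\Delta_j$ into a partition. This partition does not depend on $i$. Indeed, $K_j$ fixes $\Delta_j$ pointwise and permutes the groups $K_i$, $i\ne j$, transitively by conjugation.

Call the parts of these partitions *classes*. They form a block system for $X$, with some block size $s$. Each orbit of $K_i$ outside $\Delta_i$ consists of one class in each $\Delta_j$, $j\ne i$. In particular, $K_i\cap N$ fixes every class.

*Step 2: $N$ is transitive on the classes in $\Delta_i$.* The group $X_i$ acts transitively on the $N$-orbits of these classes, and $K_iN$ acts trivially on those orbits. By (6), this section is cyclic, hence regular. By Lemma 8, it has degree one.

*Step 3: orbits of $C=\langle K_1,\dots,K_k\rangle$.* The groups $K_i$ and $N$ normalize each other, so their commutator lies in $K_i\cap N$. Hence $C$ and $N$ commute in their action on classes.

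Let $Z_i$ be the group induced by $C\cap X_i$ on the classes in $\Delta_i$. By Step 2, it commutes with a transitive group. It is therefore semiregular, and so it is a 2-group.

By Lemma 8, some $z\in X$ fixes exactly one class and exactly one block $\Delta_i$. By (6), $z^2\in K_iN$. Thus conjugation by $z$ induces an automorphism of $Z_i$ of order at most two.

If $Z_i\ne1$, this automorphism fixes an even number of elements, and so fixes a nonidentity element. That element commutes with $z$ and must preserve the unique class fixed by $z$. This contradicts semiregularity. Hence $Z_i=1$, and by conjugacy all $Z_j$ are trivial.

*Step 4: conclusion.* The group $C$ is normal in $X$ and transitive on the blocks $\Delta_i$. By Step 3, each of its orbits on classes contains exactly one class from each $\Delta_i$. The union $\Gamma$ of such an orbit is a block of $G$ of size $ks$.

For $\alpha\in\Gamma\cap\Delta_i$, the group $K_i$ fixes $\alpha$ and is transitive on $\Gamma\setminus\Delta_i$, by Step 1. This gives a $(k,s)$-structure. ∎

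### C. Proof of Lemma 11

Suppose that $G$ has blocks $\Delta_y$, $y\in Y$, of size 8, where $|Y|=16$, and that each block stabilizer is doubly transitive on its block. Let $\bar G$ be the group induced on $Y$, and let $N$ be the kernel.

*Step 1: $N$ is transitive on each block.* Otherwise $N=1$, since $N$ is normal and the block actions are primitive. Then $G\cong\bar G$ has order divisible by 7, so $\bar G$ is primitive by (7). It is neither $A_{16}$ nor $S_{16}$, because $A_{15}$ and $S_{15}$ have no transitive action of degree 8.

By (P2), $G$ has a normal subgroup that is regular on $Y$. Its orbits on $\Omega$ are eight blocks of size 16, each meeting every $\Delta_y$ once. The stabilizer of such an orbit has index 8 in $G$. It acts on that orbit as it does on $Y$, hence faithfully. By (7), this gives a $(16,1)$-structure, contrary to Lemma 9.

*Step 2: marked cells.* By (4), $c$ sends the eight points of each block into distinct blocks. Mark a cell $(y,y')\in Y\times Y$ if some $\alpha\in\Delta_y$ has $c\alpha\in\Delta_{y'}$. That point $\alpha$ is unique. Each row and each column has eight marked cells.

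Average the number of agreements with $c$ over a coset of $N$. By Step 1, each marked cell on the corresponding graph in $Y\times Y$ contributes $1/8$. Therefore
$$\text{the graph of every element of }\bar G\text{ contains exactly eight marked cells}. \tag{8}$$

There are $128\cdot113$ ordered pairs of marked cells in different rows and different columns. If $\bar G$ were doubly transitive, averaging over $\bar G$ would give $128\cdot113/(16\cdot15)=8\cdot7$, which is false. By (7), the order of $\bar G$ is therefore prime to 7.

It follows that $N$ contains all elements of 7-power order in $G$. On each block it is transitive and contains a 7-cycle, so it is doubly transitive there.

*Step 3: labels.* Consider two marked cells on the graph of the image of $g\in G$, arising from points $\alpha\in\Delta_y$ and $\beta\in\Delta_{\tilde y}$. By (4), the pairs $(\alpha,\beta)$ and $(g^{-1}c\alpha,g^{-1}c\beta)$ lie in different $N$-orbits on $\Delta_y\times\Delta_{\tilde y}$.

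The permutation character of $N$ on each block is the trivial character plus one irreducible character. Since $N$ is intransitive on the product, its characters on $\Delta_y$ and $\Delta_{\tilde y}$ coincide. Equality of these characters defines a block system on $Y$. By (8), its blocks have size at least 8, so by Lemma 8 there is only one.

Thus $N$ has exactly two orbits on every product $\Delta_y\times\Delta_{\tilde y}$. View one of them as a regular bipartite graph of degree $a$, where $1\le a\le7$. By double transitivity, any two points on one side have the same number of common neighbors. Counting gives $56\mid8a(a-1)$, so $a\in\{1,7\}$. One of the two orbits is therefore a perfect matching.

Consequently the relation $N_\alpha=N_\beta$ partitions $\Omega$ into eight classes, each meeting every block once. This partition is $G$-invariant. Denote the class of $\alpha$ by $\lambda(\alpha)$. The two $N$-orbits on $\Delta_y\times\Delta_{\tilde y}$ consist of the pairs with equal and with unequal values of $\lambda$.

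Give the marked cell arising from $\alpha$ the *left label* $\lambda(\alpha)$ and the *right label* $\lambda(c\alpha)$. Each left label occurs once in each row, and each right label occurs once in each column.

By the first paragraph of this step, two marked cells on a common graph share exactly one of their two labels. By the observation on equivalence relations, the eight marked cells on the graph of $h\in\bar G$ all share their left label or all share their right label. Call this label, together with its side, the *color* of $h$.

A given label on a given side occurs on 16 cells. The graph of a flat random element contains on average one of them. Hence
$$\text{a flat random element of }\bar G\text{ has any given color with probability at most }1/8. \tag{9}$$

*Step 4: the rank $\rho$ of $\bar G$ is at least 5.* Fix a marked cell $(y,y')$, and choose $h\in\bar G$ uniformly subject to $hy=y'$.

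If $\tilde y\ne y$ lies in a $\bar G_y$-orbit of size $a$, then a given cell in row $\tilde y$ lies on the graph of $h$ with probability at most $1/a$. Summing over the rows, the graph contains on average at most $\rho-1$ other cells with the same left label as $(y,y')$. The same argument on columns applies to the right label.

By (8) and Step 3, $7\le2(\rho-1)$. Thus $\rho\ge5$.

*Step 5: elements of order three.* By (P2) and Lemma 8, $Y$ splits into four blocks of size 4, and the sections of degree 4 are doubly transitive.

The stabilizer $\bar G_y$ is transitive on the other three points of its own block. It is also transitive on the other three blocks, since it has index 4 in the block stabilizer. Its orbits on the twelve points of those blocks therefore have sizes divisible by three. As $\rho\ge5$, there are at least three such orbits, and one has size three.

The corresponding $\bar G$-orbit on pairs has outdegree and indegree three. At each point it has one outgoing and one incoming pair for each other block. It thus gives a bijection from any block to any other block. Hence an element that preserves all four blocks and fixes one of them pointwise is the identity.

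Let $\sigma,\tau$ witness (O) for $\bar G$, and put $z=\sigma^{-1}\tau$. By Lemma 8, $z$ fixes exactly one of the four blocks, and exactly one point $y$ of that block. It acts as a 3-cycle both on the set of blocks and within its fixed block. Hence $z^3=1$.

*Step 6: contradiction.* Choose $g$ uniformly from $\bar G$, independently of $\sigma,\tau$. Let $p$ be the probability that $g\sigma$ and $g\tau$ have the same color.

Conditional on $g$, these two elements are independent and flat. By (9), $p\le1/8$.

Now condition instead on $\sigma,\tau$. The element $h=g\sigma$ is uniform on $\bar G$, and $g\tau=hz$. With probability $1/2$, the cell $(y,hy)$ is marked. In that event the graphs of $h$, $hz$ and $hz^2$ all contain this cell. Each of their colors is one of its two labels, so two of the three colors coincide.

Since $z^3=1$, the three events "$hz^i$ and $hz^{i+1}$ have the same color," for $i=0,1,2$, are equally likely. Their union has probability at least $1/2$. Therefore $p\ge1/6$, a contradiction. ∎
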